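# A Common-Minorant Proof of the Guarantees of Metropolis-Hastings with Adaptive Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardenet, Doucet and Holmes [1] showed that their subsampled Metropolis-Hastings (MH) algorithm inherits uniform ergodicity from exact MH, and that its limiting distribution is close to the posterior in total variation. We give a short, self-contained proof in which one geometric series of nonnegative measures yields the existence of the limit, the rate of convergence and the bias. The series is increasing in the transition kernel, so the bias is controlled by the mass that the two limiting distributions must share. No ergodic theorem, contraction estimate or fixed-point theorem is used. The result holds for every tolerance level, with both unspecified constants of the original statement equal to one.

## 1 Introduction

Let $x_1,\dots,x_n$ be conditionally independent observations, and let $\pi(\theta)\propto p(\theta)\prod_{i=1}^n p(x_i|\theta)$ be the posterior on a parameter space $\Theta$. From a state $\theta$, MH draws $\theta'\sim q(\cdot|\theta)$ and an independent $u\sim\mathcal U_{(0,1)}$. It moves to $\theta'$ if $\Lambda_n>\psi$ and stays at $\theta$ otherwise, where

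$$
\Lambda_n=\frac1n\sum_{i=1}^n\log\frac{p(x_i|\theta')}{p(x_i|\theta)},
\qquad
\psi=\frac1n\log\left[u\,\frac{p(\theta)q(\theta'|\theta)}{p(\theta')q(\theta|\theta')}\right].
$$

By detailed balance, the resulting kernel $P$ satisfies $\pi P=\pi$.

Computing $\Lambda_n$ takes a full pass over the data. The algorithm MHSUBLHD of [1] reads observations only until it can tell whether $\Lambda_n>\psi$ with error probability at most $\delta$. Call its kernel $\tilde P$. The main result of [1], Proposition 3.2, assumes that $P^m(\theta,\cdot)\ge(1-\rho)\nu$ for all $\theta$ and some probability measure $\nu$. It provides constants $A,B<\infty$ and a probability measure $\tilde\pi$ such that, for all $\theta$ and $k>0$,

$$
\|P^k(\theta,\cdot)-\pi\|_{\rm TV}\le A\rho^{\lfloor k/m\rfloor},\tag{1}
$$

$$
\|\tilde P^k(\theta,\cdot)-\tilde\pi\|_{\rm TV}\le B\,[1-(1-\delta)^m(1-\rho)]^{\lfloor k/m\rfloor},\tag{2}
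$$

$$
\|\pi-\tilde\pi\|_{\rm TV}\le\frac{Am\delta}{1-\rho}.\tag{3}
$$

In [1], the authors show that $\tilde P\ge(1-\delta)P$ and quote Doeblin's theorem to obtain (2). For (3), they separately compare acceptance probabilities, quote a telescoping estimate for $\tilde P^{km}-P^{km}$, and pass to the limit. General perturbation bounds of this type appear in [7, 8], and [10] is a survey. The shortest argument we know for the bias is the triangle inequality of Johndrow and Mattingly [6, Proposition 3]. It takes as inputs a contraction estimate, a bound on the distance between the kernels, and the existence of $\tilde\pi$, so it has to be combined with a separate proof of (2).

Our proof obtains (1), (2) and (3) from one construction, whose ingredients have the following origins. The inequality $\tilde P\ge(1-\delta)P$ is from [1], and we reprove it. The series for the invariant law of a minorized Markov kernel is classical: it goes back to Nummelin's splitting [9], and the form used here is in [2, 5]. Hervé and Ledoux [4] study such series without introducing a split chain. On finite spaces, substochastic lower bounds have been used to control invariant laws in [3, 12]. The closest in spirit is the work of Thiede, Van Koten and Weare [12], who combine monotonicity of hitting probabilities with derivatives of the invariant law. What we add is the observation that evaluating the classical series at the *sub-Markov* kernel $(1-\delta)^mP^m$ gives (3) directly, so that no separate perturbation analysis is needed.

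Section 2 recalls the algorithm. Section 3 contains the whole proof and compares it with earlier ones. Section 4, which the proof does not use, discusses the constant $A$.

## 2 The subsampled Metropolis-Hastings kernel

### 2.1 Confidence intervals for the log likelihood ratio

Let $x_1^*,\dots,x_n^*$ be a uniformly random ordering of the data, independent of $(\theta',u)$, and put

$$
\Lambda_t^*=\frac1t\sum_{i=1}^t\log\frac{p(x_i^*|\theta')}{p(x_i^*|\theta)},
$$

so that $\Lambda_n^*=\Lambda_n$. The algorithm takes as input a tolerance $\delta\in(0,1)$, a set of inspection times $\mathcal T\subset\{1,\dots,n-1\}$, levels $\delta_t>0$ with $\sum_{t\in\mathcal T}\delta_t\le\delta$, and radii $c_t\geq 0$ such that, for every fixed $\theta,\theta'$,

$$
\mathbb P(|\Lambda_t^*-\Lambda_n|>c_t)\le\delta_t,\qquad t\in\mathcal T.\tag{4}
$$

The radius $c_t$ may depend on $\theta,\theta'$ and $x_1^*,\dots,x_t^*$. For example, Serfling's inequality [11] states that (4) holds for

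$$
c_t=C_{\theta,\theta'}\sqrt{\frac2t\Big(1-\frac{t-1}n\Big)\log\frac2{\delta_t}},
\qquad
C_{\theta,\theta'}=\max_i\left|\log\frac{p(x_i|\theta')}{p(x_i|\theta)}\right|.\tag{5}
$$

As in [1], any choice satisfying (4) is allowed.

### 2.2 The stopping rule

MHSUBLHD stops reading data at time

$$
T=n\wedge\inf\{t\in\mathcal T:|\Lambda_t^*-\psi|>c_t\}.
$$

It moves to $\theta'$ if $\Lambda_T^*>\psi$ and stays at $\theta$ otherwise. This defines $\tilde P$. Inspection after every observation and inspection after geometrically growing batches are both covered.

## 3 Analysis

We prove the result in Section 3.1 and compare the argument with earlier ones in Section 3.2.

### 3.1 Ergodicity and bias of the approximate kernel

For nonnegative kernels, $K\le K'$ means that $K(\theta,E)\le K'(\theta,E)$ for all $\theta$ and all measurable $E$. Sums and products preserve this order. A measure is identified, when needed, with a kernel that does not depend on $\theta$.

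For probability measures, $\|\mu-\mu'\|_{\rm TV}=\sup_E[\mu(E)-\mu'(E)]$, which is the normalization of [1]. We use only one property of this distance: for a nonnegative measure $\eta$,

$$
\mu\ge\eta\ \text{ and }\ \mu'\ge\eta
\quad\Longrightarrow\quad
\|\mu-\mu'\|_{\rm TV}\le1-\eta(\Theta).\tag{6}
$$

Indeed, $\mu(E)-\mu'(E)\le(\mu-\eta)(E)\le(\mu-\eta)(\Theta)$.

**Lemma 3.1.** *We have $\tilde P\ge(1-\delta)P$.*

*Proof.* Fix $\theta$, and let $Y$ and $\tilde Y$ be the next states of MH and MHSUBLHD for the same $(\theta',u)$. Given $(\theta',u)$, a union bound in (4) shows that, with probability at least $1-\delta$, we have $|\Lambda_t^*-\Lambda_n|\le c_t$ for all $t\in\mathcal T$. On this event, either $T=n$ or $|\Lambda_T^*-\Lambda_n|\le c_T<|\Lambda_T^*-\psi|$. In both cases the two algorithms take the same decision. Since $Y$ is a function of $(\theta',u)$,

$$
\tilde P(\theta,E)\ge\mathbb E\big[\mathbb 1_{\{Y\in E\}}\,\mathbb P(\tilde Y=Y\mid\theta',u)\big]\ge(1-\delta)P(\theta,E).\qquad\square
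$$

The pseudocode in [1] has a non-strict inequality in its stopping test. The lemma still holds in that case, because on the event above the decisions can then differ only if $\psi=\Lambda_n$, which has probability zero.

**Proposition 3.2.** *Let $\delta\in(0,1)$. Suppose that $P^m(\theta,\cdot)\ge(1-\rho)\nu$ for all $\theta$, where $m\ge1$, $\rho\in[0,1)$ and $\nu$ is a probability measure. Then there is a probability measure $\tilde\pi$ such that (1), (2) and (3) hold with $A=B=1$, for all $\theta$ and all $k\ge0$. More precisely,*

$$
\|\pi-\tilde\pi\|_{\rm TV}\le\frac{1-(1-\delta)^m}{1-\rho(1-\delta)^m}\le\frac{m\delta}{1-\rho}.\tag{7}
$$

*Proof.* Put $a=(1-\delta)^m$ and $\varepsilon=a(1-\rho)>0$. By the hypothesis and Lemma 3.1,

$$
\varepsilon\nu\le aP^m,\qquad aP^m\le P^m,\qquad aP^m\le\tilde P^m.\tag{8}
$$

For $K\in\{aP^m,P^m,\tilde P^m\}$, the kernel $R=K-\varepsilon\nu$ is therefore nonnegative, and we can define the measure

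$$
\gamma_K=\sum_{i\ge0}\varepsilon\nu R^i.\tag{9}
$$

Writing $\kappa\in\{a,1\}$ for the constant $K(\theta,\Theta)$, the $i$-th term has mass $\varepsilon(\kappa-\varepsilon)^i$.

*Convergence.* Let $K$ be $P^m$ or $\tilde P^m$. Then $\kappa=1$, so $\gamma_K$ is a probability measure. Every probability measure $\mu$ satisfies $\mu K=\varepsilon\nu+\mu R$, so by induction

$$
\mu K^j=\sum_{i<j}\varepsilon\nu R^i+\mu R^j.
$$

Thus $\mu K^j$ and $\gamma_K$ both dominate the sum of the first $j$ terms of (9), which has mass $1-(1-\varepsilon)^j$. By (6),

$$
\|\mu K^j-\gamma_K\|_{\rm TV}\le(1-\varepsilon)^j.\tag{10}
$$

Taking $K=P^m$, $\mu=\pi$ and $j\to\infty$ shows that $\gamma_{P^m}=\pi$. Define $\tilde\pi=\gamma_{\tilde P^m}$. Taking $K=\tilde P^m$, $j=\lfloor k/m\rfloor$ and $\mu=\tilde P^{k-jm}(\theta,\cdot)$ gives (2) with $B=1$. The same argument with $\tilde P=P$ and $a=1$ gives (1) with $A=1$.

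*Bias.* Each term of (9) is increasing in $K$. By (8), both $\pi$ and $\tilde\pi$ therefore dominate $\gamma_{aP^m}$, which has mass $\varepsilon/(1-a+\varepsilon)$. By (6) and the inequality $1-a\le m\delta$,

$$
\|\pi-\tilde\pi\|_{\rm TV}\le1-\frac{\varepsilon}{1-a+\varepsilon}=\frac{1-a}{1-a\rho}\le\frac{m\delta}{1-\rho}.\qquad\square
$$

Letting $k\to\infty$ in $\tilde P^{k+1}=\tilde P^k\tilde P$ shows that $\tilde\pi$ is invariant for $\tilde P$. By (2), it is the only invariant probability measure.

### 3.2 On the steps that are avoided

Once Lemma 3.1 is available, the shortest complete proof that we can assemble from the literature has four further steps.

1. Show that a minorization makes a kernel a strict contraction in total variation.
2. Use completeness of the space of probability measures and Banach's fixed-point theorem to obtain $\tilde\pi$, and deduce (1) and (2).
3. Show that $\sup_\theta\|P^m(\theta,\cdot)-\tilde P^m(\theta,\cdot)\|_{\rm TV}\le m\delta$.
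4. Use invariance and the triangle inequality, as in [6, Proposition 3], to get $\|\pi-\tilde\pi\|_{\rm TV}\le\rho\|\pi-\tilde\pi\|_{\rm TV}+m\delta$, and rearrange.

Replacing Step 2 by the classical series would still leave Steps 1, 3 and 4. In Section 3.1, those three steps are replaced by the remark that (9) is increasing in $K$. Every distance is bounded through (6), by summing a geometric series. The two kernels are compared only once, so the estimate on acceptance probabilities in [1, Lemma 3.1] is not needed either.

The sharper constant in (7) is a by-product, and we do not claim it as new. It equals the limiting constant in [6, Theorem 5] for a perturbation of size $1-a$ and a cross-Doeblin constant $a(1-\rho)$. There it is obtained by coupling the trajectories and dominating their disagreements by a two-state chain.

## 4 On the constant $A$

The statement in [1] asserts the existence of a suitable $A$, and Proposition 3.2 shows that every $A\ge1$ works. One may also ask whether (3) holds for *every* $A$ that satisfies (1). It does if (1) is required at $k=0$ as well, and it can fail otherwise.

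### 4.1 Values below one

Let $d_k=\sup_\theta\|P^k(\theta,\cdot)-\pi\|_{\rm TV}$. If $\pi$ has a Lebesgue density then $d_0=1$, so (1) at $k=0$ forces $A\ge1$ and nothing remains to be proved.

In general, Lemma 3.1 gives $\tilde\pi\ge(1-\delta)\tilde\pi P$, so $\tilde\pi=\delta\mu+(1-\delta)\tilde\pi P$ for some probability measure $\mu$. Iterating gives $\tilde\pi=\sum_{k\ge0}\delta(1-\delta)^k\mu P^k$. Hence, for any $A$ satisfying (1) for all $k>0$,

$$
\|\pi-\tilde\pi\|_{\rm TV}\le\delta\sum_{k\ge0}d_k\le\frac{Am\delta}{1-\rho}+(d_0-A)\delta.
$$

This is a bound of the same type as [7, Theorem 2.1]. It gives (3) whenever $A\ge d_0$, that is, whenever (1) also holds at $k=0$. The next example shows that the last term cannot simply be dropped.

### 4.2 A Gaussian counterexample

Take $\Theta=[0,2)$, a uniform prior, a uniform independent proposal, and the model $\mathcal N(\lfloor\theta\rfloor,1)$. Inspect at every $t<n$, using the radii (5) with $\delta_t=\delta/(2t^2)$. Write $L_t=\log(2/\delta_t)$, and fix an integer $r$ with $2L_r/r<1/4$. For $n\ge2r$, choose data with $x_i-\frac12=-1$ for $r$ indices and $x_i-\frac12=h:=r/(n-r)$ for the others.

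The log likelihood ratios for a move from $[0,1)$ to $[1,2)$ are the numbers $x_i-\frac12$, which sum to zero. Hence $\pi$ is uniform and $P(\theta,\cdot)=\pi$. With $m=1$, $\nu=\pi$ and $\rho=1/2$, inequality (1) holds for all $k>0$ and every $A>0$. It remains to show that $\tilde\pi\ne\pi$ for large $n$.

Here $\psi=(\log u)/n<0$, so MHSUBLHD accepts all moves within either half of $\Theta$. Between the halves, $C_{\theta,\theta'}=1$.

For an upward move, there is a positive probability that $\psi>-1/2$ and that the first $r$ sampled ratios all equal $-1$. Since $c_r<1/2$, the algorithm then stops by time $r$ and rejects.

For a downward move, the ratios lie in $[-h,1]$ and sum to zero. Therefore $-\Lambda_t^*\le h$ and $-\Lambda_t^*\le(n-t)/t$. Taking the geometric mean of these two bounds and using $h\le2r/n$, we get

$$
-\Lambda_t^*\le\sqrt{\frac{2r}{t}\Big(1-\frac tn\Big)}\le c_t\qquad\text{whenever }L_t\ge r.
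$$

The times with $L_t<r$ form a finite set independent of $n$. At each of them, $h\to0$ and $c_t\to\sqrt{2L_t/t}>0$ as $n\to\infty$. For large $n$ we thus have $\Lambda_t^*\ge-c_t>\psi-c_t$ for all $t<n$, which rules out an early rejection. As $\Lambda_n=0>\psi$, downward moves are always accepted.

It follows that $\pi\tilde P([1,2))<1/2$, so $\tilde\pi\ne\pi$, and (3) fails for all sufficiently small $A>0$.

## 5 Conclusion

We have derived the ergodicity and bias guarantees of [1] from the inequality $\tilde P\ge(1-\delta)P$ and one monotone series. Truncating the series gives the rate of convergence, and evaluating it at a common minorant of the two kernels gives the bias. Subsampling enters only through Lemma 3.1. The proof therefore applies unchanged to any Markov kernel that dominates a fixed positive fraction of a kernel satisfying the minorization condition.
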